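# Importance Corrected JKO Sampling Spreads as a Front

Claude

*Autonomous unpublished manuscript*

## Abstract

The sampler of Hertrich and Gruhlke alternates Jordan–Kinderlehrer–Otto (JKO) steps with rejection steps that resample a fixed fraction of the mass. For vanishing step size $\tau$, the JKO steps alone tend to a Wasserstein gradient flow. We determine the limit of the whole sampler. It is the target conditioned on a neighborhood of the initial support, whose radius grows at an explicit speed that depends neither on the target nor on the dimension. Consequently, the worst-case total variation error converges to the concentration function of the target, and order $\tau^{-1/2}$ steps replace the order $\tau^{-1}$ steps of the uncorrected scheme. We also prove a non-asymptotic bound with the sharp leading constant, based on a dimension-free Harnack inequality for JKO iterates. Finally, the acceleration survives inexact steps, where the isoperimetric profile takes the place of the concentration function.

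## 1 Introduction

We study sampling from a distribution $\nu$ on $\mathbb R^d$ whose density is known up to a constant. JKO steps for the reverse Kullback–Leibler (KL) divergence move mass locally and balance distant modes slowly. Hertrich and Gruhlke (2025) therefore follow each JKO step by $n$ importance-based rejection steps with rejection rate $r$. We call this group of steps a *block*. Their experiments use $n=3$ and $r=0.2$ at every step size.

Their theory treats the two ingredients separately: the JKO steps converge to the Wasserstein gradient flow as $\tau\to0$, and a rejection step does not increase the KL divergence. This leaves a natural question. *What does the combined scheme converge to as $\tau\to0$?*

Neither ingredient suggests the answer. Suppose that the model is $\nu(\cdot\mid A)$, so that it is correct on a set $A$ and misses the rest. Rejection steps leave it unchanged, and $o(1/\tau)$ JKO steps hardly move it. Nevertheless, we will see that order $1/\sqrt\tau$ blocks bring it close to $\nu$.

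**Contributions** Put $\kappa=n\log(1+r)$.

- After $k$ blocks, the model is asymptotically the target conditioned on the points within distance $2k\sqrt{\kappa\tau}$ of the initial support (Theorem 4.1).
- A matching bound holds at positive step size, uniformly over initial distributions with a given overlap with $\nu$ (Theorem 4.2). Its constants are dimension-free, and it needs no spectral gap and no pointwise bound on the initial density. The worst-case error converges to the concentration function of $\nu$ (Corollary 4.3).
- The $\tau^{-1/2}$ scaling persists under errors per block of order $\sqrt\tau$ times the isoperimetric profile (Theorem 5.1). Errors of order $\sqrt\tau$ times the boundary measure of a set can stop the front there (Proposition 5.2).

These results count blocks. The cost of drawing one sample is discussed in Section 6.

**Outline** Section 2 compares the scheme with a Fisher–KPP recursion, and Section 3 derives Harnack inequalities for it. Section 4 contains the main results. Section 5 treats inexact steps, and Section 6 concludes. The proofs are in Appendices A–D.

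**Related Work** To our knowledge, the only rates known for the corrected scheme are those inherited from its JKO steps. Under a log-Sobolev inequality with constant $\lambda$, such a step contracts the KL divergence by $(1+\lambda\tau)^{-2}$; see Dugar and Liang (2026) and the references there.

The closest results concern Wasserstein–Fisher–Rao dynamics. Lu, Lu and Nolen (2019) and Lu, Slepčev and Wang (2023) prove barrier-independent rates once the density ratio is bounded below. The former already use diffusion to create a small lower bound, which birth and death then amplify. Duan, Hertrich and Steidl (2026) prove a target-independent rate for the corresponding implicit scheme, whose reaction step puts mass everywhere at once. These dynamics have unbounded relative growth rates. A rejection step multiplies the density by at most $1+r$, so their results do not apply to it.

Fronts produced by diffusion and bounded growth are classical; see Aronson and Weinberger (1978), Weinberger (1982) for discrete time, and Evans and Souganidis (1989) for scaling limits. In our setting the diffusion step is nonlinear, the saturation level depends on the whole distribution, and we need estimates uniform in the dimension.

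The comparison principle for JKO steps is due to Jacobs, Kim and Tong (2020) on bounded domains; see also Léger and Sylvestre (2025). Our Harnack inequality is a JKO counterpart of that of Wang (1997) for diffusions. Lee (2018) and Coudreuse (2026) obtain estimates of Li–Yau type for JKO schemes.

## 2 Preliminaries

### 2.1 The Importance Corrected Scheme

We use the same convexity assumption as Hertrich and Gruhlke. It allows multimodal targets.

**Assumption 2.1.** The target $\nu\in\mathcal P_2(\mathbb R^d)$ has Lebesgue density $q=e^{-V}>0$, and $V+\frac L2|\cdot|^2$ is convex for some $L\ge0$. The parameters $r\in(0,\frac12]$ and $n\in\mathbb N$ are fixed.

Unless stated otherwise, the *density* $u$ of a measure $\mu$ is that of its absolutely continuous part with respect to $\nu$. Thus $\mathrm{TV}(\mu,\nu)=1-\int\min(u,1)\,d\nu$. For closed $A$ we write $A_s=\{x:\operatorname{dist}(x,A)\le s\}$.

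**JKO Steps** For $\mu\in\mathcal P_2(\mathbb R^d)$, let
$$J\mu=\operatorname*{arg\,min}_{\mu'}\Big\{\mathrm{KL}(\mu',\nu)+\tfrac1{2\tau}W_2^2(\mu',\mu)\Big\}.$$
Summing the energy inequalities of $k$ steps gives the standard estimate
$$W_2^2(J^k\mu,\mu)\le2k\tau\,\mathrm{KL}(\mu,\nu).\tag{1}$$
We extend $J$ by $J(a\mu)=aJ\mu$ for $a\ge0$. For a bounded function $w\ge0$, we write $Jw$ for the density of $J(w\nu)$.

**Rejection Steps** A sample $x$ of $u\nu$ is kept with probability $\min(1,\theta/u(x))$ and is otherwise replaced by a fresh sample. The threshold $\theta$ is chosen so that the rejection rate is $r$. By Hertrich and Gruhlke (2025, Theorem 4.2 and Remark 4.4), the new density is
$$Ru=\min(u,\theta)+ru,\qquad\text{where}\quad\int\min(u,\theta)\,d\nu=1-r.\tag{2}$$
In particular, $\theta\ge1-r$ and $Ru\le(1+r)u$. We study the iteration
$$\mu_{k+1}=R^nJ\mu_k,\qquad\mu_0\in\mathcal P_2(\mathbb R^d),$$
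and denote the density of $\mu_k$ by $u_k$.

### 2.2 Comparison with a Fisher–KPP Recursion

Call $h\colon\mathbb R^d\to\mathbb R$ *admissible* if $e^h\in L^1(\nu)$ and $\Phi_h=\tau h+\frac12|\cdot|^2$ is convex. For such $h$, put $\mathcal Bh=(\nabla\Phi_h)_\#(e^h\nu)$. The next lemma is known on bounded domains, and we include a proof on $\mathbb R^d$.

**Lemma 2.2.** Let $\mu,\tilde\mu$ be nonzero finite measures with finite second moments.

(i) We have $J\mu=e^h\nu$ for an admissible $h$ with $\mathcal Bh=\mu$.

(ii) We have $(J\mu-J\tilde\mu)_+(\mathbb R^d)\le(\mu-\tilde\mu)_+(\mathbb R^d)$.

Hence $J$ is monotone and nonexpansive in $L^1(\nu)$. It also preserves mass and fixes constants. After one JKO step, all densities have locally Lipschitz versions, which we always use.

Let $\phi(w)=\min(w,1-r)+rw$ on $[0,1]$, and let $\phi^m$ be its $m$-fold composition.

**Lemma 2.3.** Let $\Lambda>0$, and suppose that all thresholds in the blocks considered are at least $(1-r)\Lambda$. This always holds for $\Lambda=1$. Put
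$$w_j=\min(u_j/\Lambda,1),\qquad z_j=\min(w_j/(1-r),1).$$

(i) We have $w_{j+1}\ge\phi^n(Jw_j)\ge Jw_j$ and $z_{j+1}\ge\min(e^\kappa Jz_j,1)$.

(ii) For $t\in(0,1]$ and $\ell\ge0$, we have $\int w_{j+\ell}\,d\nu\ge(1-e^{-\kappa\ell}/t)\,\nu(w_j\ge t)$.

## 3 Harnack Inequalities

By Lemma 2.3(ii), it suffices to find a small pointwise lower bound on a large set. We first obtain one from the JKO steps alone. The proofs of this section are in Appendix B.

**Proposition 3.1.** Let $0\le w\le1$, $p>1$ and $N\in\mathbb N$. If $N=1$ or $2LN\tau\le1$, then for all $x,y$,
$$(J^Nw)(x)^p\le(J^Nw)(y)\,\exp\Big(\frac{p\,|x-y|^2}{2(p-1)N\tau}\Big).$$

This compares points at the diffusive distance $\sqrt{N\tau}$. With interleaved rejection steps, the distance grows linearly in the number of blocks.

**Proposition 3.2.** Let $0\le z_0\le1$ and $z_{j+1}=\min(e^\kappa Jz_j,1)$. Let $2\le N\le k$ be integers with $2NLk\tau\le1$. Then
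$$z_k(y)\ge(J^kz_0)(x)^N\qquad\text{whenever}\quad|x-y|\le2\big(1-\tfrac1N\big)^2(k-N)\sqrt{\kappa\tau}.$$

By monotonicity, the conclusion also holds for the sequence $z_j$ of Lemma 2.3.

## 4 Ballistic Spreading

We now identify the limit of the scheme. The proofs of this section are in Appendix C.

**Theorem 4.1.** Let $\mu_0\in\mathcal P_2(\mathbb R^d)$ have support $A$. Let $\tau\to0$, and let $k=k(\tau)$ satisfy $2k\sqrt{\kappa\tau}\to s\in(0,\infty)$. Then
$$\mathrm{TV}\big(\mu_k,\ \nu(\cdot\mid A_s)\big)\to0.$$

The front crosses regions of low and high density at the same speed. Behind it, all relative weights are correct, even between different components of $A_s$.

A heuristic explains the constant. For a flat target, a JKO step multiplies the profile $e^{-\xi x_1}$ by $e^{\tau\xi^2}$, and the rejection steps multiply its tail by $e^\kappa$. The profile therefore advances by $\tau\xi+\kappa/\xi$, whose minimum is $2\sqrt{\kappa\tau}$.

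For a bound that is uniform in $\mu_0$, we use the *concentration function*
$$\mathcal C_\nu(a,s)=\sup\{1-\nu(A_s):A\text{ closed},\ \nu(A)\ge a\}.$$

**Theorem 4.2.** Suppose that $\mathrm{TV}(\mu_0,\nu)\le1-a$. Let $\tau,s>0$, $\delta\in(0,a)$ and $\varepsilon\in(0,1)$, and put $K=s/(2\sqrt{\kappa\tau})$. Then
$$\mathrm{TV}(\mu_k,\nu)\le\mathcal C_\nu(a-\delta,s)+\varepsilon$$
in each of the following cases.

(i) We have $k\ge4K+1+\kappa^{-1}\big(4Ls^2+\log\frac1{\varepsilon\delta^2}\big)$.

(ii) For some integer $N\ge2$, the number $k_0=N+\lceil K/(1-\frac1N)^2\rceil$ satisfies $2NLk_0\tau\le1$, and $k\ge k_0+\kappa^{-1}\log\frac2{\varepsilon\delta^N}$.

Part (i) holds at every step size. Part (ii) has the sharp leading constant, as the next result shows.

**Corollary 4.3.** Let $a\in(0,1)$, $\tau\to0$ and $2k\sqrt{\kappa\tau}\to s\in(0,\infty)$. Then
$$\sup_{\mu_0:\ \mathrm{TV}(\mu_0,\nu)\le1-a}\mathrm{TV}(\mu_k,\nu)\ \longrightarrow\ \mathcal C_\nu(a,s).$$

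**Example 4.4.** Take $\delta=a/2$ and put $G=\sqrt{2\log(2/a)}+\sqrt{2\log(1/\varepsilon)}$. Gaussian concentration (Ledoux, 2001) gives $\mathcal C_\nu(a/2,s)\le\varepsilon$ in the following cases.

- If $V$ is $\lambda$-strongly convex, take $L=0$ and $s=G/\sqrt\lambda$. Error $2\varepsilon$ is reached after $O(1+G/\sqrt{\kappa\lambda\tau}+G^2/\kappa)$ blocks. The relaxation time $1/(\lambda\tau)$ of the JKO scheme is replaced by its square root.
- If $\nu$ is a mixture of Gaussians with covariance $\sigma^2I$ whose means have diameter $D$, take $L=D^2/(4\sigma^4)$ and $s=D+\sigma G$. Indeed, a set of measure $a/2$ has at least that measure under one component, and the others are translates by at most $D$. The bound is polynomial in $D/\sigma$, although the spectral gap can be exponentially small.

## 5 Inexact Steps

Learned steps need not reproduce the small densities that carry the front through a barrier. We call a sequence $(\hat\mu_k)$ in $\mathcal P_2(\mathbb R^d)$ *$\eta$-inexact* if
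$$\mathrm{TV}(\hat\mu_{k+1},R^nJ\hat\mu_k)\le\eta\qquad\text{for all }k.$$
This covers training errors and estimated thresholds. It also covers refitting a single generative model after each block, in the spirit of Denker et al. (2025).

Let $\mathrm{Per}_\nu$ be the perimeter weighted by $q$. For $t\in(0,\frac12]$, define the nondecreasing functions
$$I(t)=\inf\{\mathrm{Per}_\nu(E):t\le\nu(E)\le1-t\},\qquad\Theta(t)=\min\{rt,\ \sqrt{r\tau}\,I(t)\}.$$

**Theorem 5.1.** Let $\tau>0$, $\varepsilon\in(0,\frac12]$ and $\eta\le\Theta(\varepsilon/12)/30$. Every $\eta$-inexact sequence with $\mathrm{TV}(\hat\mu_0,\nu)\le1-\varepsilon$ satisfies
$$\mathrm{TV}(\hat\mu_k,\nu)\le\varepsilon\qquad\text{for all}\quad k\ge250\int_{\varepsilon/48}^{1/12}\frac{dt}{\Theta(t)}.$$

Neither $L$ nor $d$ appears. Under a Cheeger inequality $I(t)\ge\mathfrak ht$, put $\gamma=\min(r,\mathfrak h\sqrt{r\tau})$. Then $250\gamma^{-1}\log(4/\varepsilon)$ blocks suffice, and errors $\gamma\varepsilon/360$ per block are tolerated. A restriction on $\eta$ of this kind is necessary.

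**Proposition 5.2.** Let $A$ be closed, with $\nu(A)>0$ and $\nu(A_s\setminus A)\le Ps$ for all $s>0$. Then the constant sequence $\hat\mu_k=\nu(\cdot\mid A)$ is $\eta$-inexact for $\eta=e^\kappa P\sqrt{\pi\tau/2}\,/\nu(A)$.

Thus a barrier that does not slow the exact front reappears as a demand on the accuracy of each block. Both results are proved in Appendix D.

## 6 Conclusions

**Methodology** At a fixed rejection rate, JKO steps seed mass ahead of the model and rejection steps amplify it. The result is a front of speed $2\sqrt{\kappa\tau}$ per block. Concentration of measure determines the worst-case number of exact blocks as $\tau\to0$, while isoperimetry controls the effect of errors.

**Outlook** Fisher–KPP fronts typically lag logarithmically behind their asymptotic position. We have not determined the corresponding second-order term. Growing step sizes, which Hertrich and Gruhlke use in practice, are also not covered.

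**Limitations** In the recursive implementation, one sample from $\mu_k$ costs $e^{\kappa k}$ latent draws on average. Our acceleration therefore concerns the number of trained steps. Refitting removes the exponential cost, but Theorem 5.1 assumes that the required accuracy is achieved. For a fixed $\mu_0$ of full support, Theorem 4.1 only says that the limit is $\nu$, and Theorem 4.2 is the informative statement. Its overlap parameter $a$ may be exponentially small in the dimension.

## A Proofs from Section 2

Write $c(x,y)=|x-y|^2/(2\tau)$. For admissible $h$, the relation $x\in\partial\Phi_h(y)$ means that
$$h(y')\ge h(y)+c(x,y)-c(x,y')\qquad\text{for all }y'.\tag{3}$$

### A.1 Proof of Lemma 2.2

(i) We may assume that $\mu$ is a probability measure. The JKO objective has narrowly compact sublevel sets and is strictly convex along linear interpolations. It therefore has a unique minimizer $u\nu$. Let $T$ be the optimal map from $u\nu$ to $\mu$.

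Take bounded sets $E,E'$ of positive measure, with $T$ and $\log u$ bounded on $E$. On $E'$, let $\log u$ be either bounded or identically $-\infty$. Let $Y\sim(u\nu)(\cdot\mid E)$ and $Y'\sim\nu(\cdot\mid E')$ be independent. For small $\epsilon>0$, add
$$\epsilon\,[\mathrm{Law}(TY,Y')-\mathrm{Law}(TY,Y)]$$
to the optimal plan. The result is a nonnegative plan with first marginal $\mu$. The right derivative of transport cost plus KL divergence at $\epsilon=0$ must be nonnegative, so
$$\mathbb E[\log u(Y')+c(TY,Y')]\ge\mathbb E[\log u(Y)+c(TY,Y)].$$
This excludes $u=0$ on $E'$, so $u>0$ almost everywhere.

Put $\Phi_0=\tau\log u+\frac12|\cdot|^2$. Varying $E$ and $E'$, we find a set $\Omega$ of full measure such that each $y\in\Omega$ satisfies
$$\Phi_0(y')\ge\Phi_0(y)+\langle Ty,y'-y\rangle\qquad\text{for almost every }y'.$$
Let $\Phi$ be the supremum of these affine functions of $y'$. A countable subfamily has the same supremum, so $\Phi\le\Phi_0$ almost everywhere. Also $\Phi\ge\Phi_0$ on $\Omega$. Hence $\Phi$ is a finite convex version of $\Phi_0$, and $\nabla\Phi=T$ almost everywhere.

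(ii) Let $h,\tilde h$ be any admissible functions. Call $\tilde y$ a *partner* of $y$ if $\partial\Phi_h(y)\cap\partial\Phi_{\tilde h}(\tilde y)\ne\emptyset$. Adding the two subgradient inequalities gives
$$(h-\tilde h)(\tilde y)\ge(h-\tilde h)(y).\tag{4}$$
Suppose that an open set $E$ contains all partners of its points. The set $G=\partial\Phi_h(E)$ is $\sigma$-compact. Up to null sets, $E\subseteq(\nabla\Phi_h)^{-1}(G)$ and $(\nabla\Phi_{\tilde h})^{-1}(G)\subseteq E$. Therefore
$$\int_E(e^h-e^{\tilde h})\,d\nu\le(\mathcal Bh-\mathcal B\tilde h)(G).\tag{5}$$
By (4), we may take $E=\{h>\tilde h\}$. Together with (i), this proves the claim. ∎

### A.2 Proof of Lemma 2.3

(i) Let $u$ be the density of $J\mu_j$. Since $\Lambda w_j\nu\le\mu_j$ and $w_j\le1$, monotonicity gives $Jw_j\le\min(u/\Lambda,1)$. The same argument applies to $z_j$, with $(1-r)\Lambda$ in place of $\Lambda$. For $\theta\ge(1-r)\Lambda$, formula (2) gives
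$$Ru/\Lambda\ge\phi(\min(u/\Lambda,1)),\qquad Ru\ge\min\big((1+r)u,(1-r)\Lambda\big).$$
Apply these inequalities $n$ times, and note that $\phi(w)\ge w$.

(ii) For every $t>0$,
$$\int\min(Jw,t)\,d\nu\ge\int J\min(w,t)\,d\nu=\int\min(w,t)\,d\nu.$$
Each $\phi^m$ is concave, increasing, piecewise linear and zero at $0$. It is thus a nonnegative combination of functions $\min(\cdot,t)$, and $\int\phi^m(Jw)\,d\nu\ge\int\phi^m(w)\,d\nu$. By (i) and induction,
$$\int w_{j+\ell}\,d\nu\ge\int\phi^{n\ell}(w_j)\,d\nu.$$
Since $r\le\frac12$, we have
$$\phi(w)\ge w+rw(1-w)\ge\frac{(1+r)w}{1+rw}.\tag{6}$$
So $\phi$ multiplies $w/(1-w)$ by at least $1+r$, which gives $1-\phi^{n\ell}(t)\le e^{-\kappa\ell}/t$. ∎

## B Proofs from Section 3

We use the following regularity theorem (Caffarelli, 1992; Cordero-Erausquin and Figalli, 2019, for unbounded supports). *If two Lebesgue probability densities on $\mathbb R^d$ are positive and locally Hölder continuous, then the Brenier map between them is a $C^1$ diffeomorphism.*

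### B.1 One JKO Step

For $p>1$, put $p^*=p/(p-1)$ and
$$H_{\beta,\varrho}(y)=\frac{p^*\beta}{2\tau}\,(|y|-\varrho)_+^2.$$
The next proof applies doubling of variables (Ishii and Lions, 1990) to the Monge–Ampère equation of the step.

**Lemma B.1.** Let $\beta_0>0$, $\beta\in(0,1)$ and $0\le\varrho_0\le\varrho$. Let $g,\tilde g$ be bounded and locally Lipschitz, with
$$p\tilde g(x_2)-g(x_1)\le H_{\beta_0,\varrho_0}(x_2-x_1)\qquad\text{for all }x_1,x_2.$$
Put $e^h=Je^g$ and $e^{\tilde h}=Je^{\tilde g}$. Then for all $y_1,y_2$,
$$p\tilde h(y_2)-h(y_1)\le H_{\beta,\varrho}(y_2-y_1)+\frac{p^*}{2\tau}\sup_{v\ge0}Q(v),$$
where
$$Q(v)=\beta_0\big((1-\beta)v+\varrho-\varrho_0\big)^2-\beta v^2+2L\tau\beta v(v+\varrho).$$

*Proof.* By Lemma 2.2, the functions $h,\tilde h$ are bounded and locally Lipschitz. Since $V$ is locally Lipschitz, the regularity theorem shows that they are $C^2$. For $\epsilon>0$, let $(y_1,y_2)$ maximize
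$$F_\epsilon=p\tilde h(y_2)-h(y_1)-H_{\beta,\varrho}(y_2-y_1)-\frac{p\epsilon}{2\tau}|y_2|^2.$$
As $\epsilon\to0$, we have $\max F_\epsilon\to\sup F_0<\infty$, and $y=y_2-y_1$ stays bounded. Moreover $\epsilon|y_2|^2\to0$, because $\max F_{\epsilon/2}-\max F_\epsilon\ge p\epsilon|y_2|^2/(4\tau)$.

**Step 1: First-order conditions.** Put $v=(|y|-\varrho)_+$ and $\sigma=p^*\beta v/|y|\in[0,p^*\beta]$, with $\sigma=0$ if $y=0$. Then $\tau\nabla H_{\beta,\varrho}(y)=\sigma y$. The points $x_1=\nabla\Phi_h(y_1)$ and $x_2=\nabla\Phi_{\tilde h}(y_2)$ therefore satisfy
$$x_1=y_1+\sigma y,\qquad x_2=y_2+\frac\sigma py+\epsilon y_2.\tag{7}$$
Hence $x_2-x_1=(1-\sigma/p^*)y+o(1)$, and
$$|x_2-x_1|\le(1-\beta)v+\varrho+o(1).\tag{8}$$
Let $S_1=\nabla^2\Phi_h(y_1)$ and $S_2=\nabla^2\Phi_{\tilde h}(y_2)$, which are positive definite. The change of variables formula gives
$$p\tilde h(y_2)-h(y_1)=p\tilde g(x_2)-g(x_1)+\log\frac{(\det S_2)^p}{\det S_1}+\mathcal D(V),\tag{9}$$
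where $\mathcal D(f)=pf(y_2)+f(x_1)-pf(x_2)-f(y_1)$.

**Step 2: The determinants.** The gradient of $H_{\beta,\varrho}$ is $p^*\beta/\tau$-Lipschitz. Writing $S[\xi]=\langle S\xi,\xi\rangle$, maximality gives for all $\xi_1,\xi_2$
$$pS_2[\xi_2]\le S_1[\xi_1]-|\xi_1|^2+p(1+\epsilon)|\xi_2|^2+p^*\beta|\xi_1-\xi_2|^2.$$
Put $\xi=(1+\epsilon)\xi_2$. Then $\beta|\xi_1-\xi_2|^2\le|\xi_1-\xi|^2+\frac{\beta\epsilon^2}{1-\beta}|\xi_2|^2$. For small $\epsilon$, it follows that
$$pS_2[\xi_2]\le S_1[\xi_1]-|\xi_1|^2+p|\xi|^2+p^*|\xi_1-\xi|^2=S_1[\xi_1]+\frac{|p\xi-\xi_1|^2}{p-1}.$$
Let $S=(S_1^{-1}/p+I/p^*)^{-1}$ and choose $\xi_1=S_1^{-1}S\xi$. Then $p\xi-\xi_1=(p-1)S\xi$, and the right side equals $pS[\xi]$. The harmonic–geometric mean inequality now gives
$$S_2\preceq(1+\epsilon)^2S\preceq(1+\epsilon)^2S_1^{1/p}.$$
So the logarithm in (9) is at most $2pd\epsilon$.

**Step 3: The potential.** The convex function $U=V+\frac L2|\cdot|^2$ is bounded below because $e^{-U}$ is integrable. As $\mathcal D$ vanishes on constants, we may assume $U\ge0$. With $Z=1+\sigma/p+\epsilon$, equation (7) gives
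$$Zy_2=x_2+\frac\sigma py_1,\qquad Zx_1=\sigma x_2+\Big(1-\frac\sigma{p^*}+(1-\sigma)\epsilon\Big)y_1.$$
Since $\sigma/p^*\le\beta<1$, both $y_2$ and $x_1$ are convex combinations of $x_2$, $y_1$ and $0$ for small $\epsilon$. With $\alpha=(p+\sigma)/Z\le p$, convexity yields
$$pU(y_2)+U(x_1)\le\alpha U(x_2)+\Big(1-\sigma+\frac{\sigma\alpha}p\Big)U(y_1)+\alpha\epsilon U(0).$$
Hence $\mathcal D(U)\le p\epsilon U(0)$. Expanding the squares with (7) gives
$$-\mathcal D(|\cdot|^2)=(2\sigma-\sigma^2/p^*)|y|^2+o(1).$$
Therefore $\mathcal D(V)\le L\sigma|y|^2+o(1)=Lp^*\beta v(v+\varrho)+o(1)$.

Insert the hypothesis, (8) and Steps 2 and 3 into (9). This gives $\max F_\epsilon\le\frac{p^*}{2\tau}Q(v)+o(1)$. Let $\epsilon\to0$. ∎

### B.2 Proofs of Propositions 3.1 and 3.2

We may assume that $w$ and $z_0$ are bounded away from zero. Otherwise, replace them by their maximum with a constant that tends to zero. The iterates converge in $L^1(\nu)$ by Lemma 2.2, and their limits are continuous, so the inequalities pass to the limit. After this reduction, every iterate from the first one on has a bounded, locally Lipschitz logarithm.

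*Proposition 3.1.* Let $e^h=Jw$, so that $h\le0$. Write $x=y/p+y'/p^*$. Convexity of $\Phi_h$ and $h(y')\le0$ give
$$ph(x)-h(y)\le\frac{p^*|x-y|^2}{2\tau}.$$
This is the case $N=1$. To pass from $j-1$ to $j\le N$, use Lemma B.1 with $g=\tilde g$, $\varrho=\varrho_0=0$, $\beta_0=1/(j-1)$ and $\beta=1/j$. Then $Q(v)=(2Lj\tau-1)v^2/j^2\le0$. ∎

*Proposition 3.2.* Put $p=N$, $\beta=1/N$ and $b=2(1-\beta)^2\sqrt{\kappa\tau}$. We show for $N\le j\le k$ that
$$N\log(J^jz_0)(x)-\log z_j(y)\le H_{\beta,(j-N)b}(x-y).\tag{10}$$
For $j=N$, this follows from Proposition 3.1 and $z_N\ge J^Nz_0$.

For the induction step, use Lemma B.1 with $\beta_0=\beta$, $\varrho_0=(j-N)b$ and $\varrho=\varrho_0+b$. The hypothesis gives $2L\tau\le\beta^2$ and $L\tau\varrho\le\beta b$. Hence
$$Q(v)\le\beta\big(-2\beta(1-\beta)v^2+2bv+b^2\big)\le b^2\Big(\frac1{2(1-\beta)}+\beta\Big).$$
Since $p^*=1/(1-\beta)$, we obtain
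$$\frac{p^*}{2\tau}\sup Q\le\kappa(1-\beta)^2(1+2\beta)\le\kappa.$$
This proves (10) for $j+1$ at points $y$ where $z_{j+1}(y)=e^\kappa Jz_j(y)$. At all other points, $z_{j+1}(y)=1$ and the left side of (10) is nonpositive. The case $j=k$ gives the claim. ∎

## C Proofs from Section 4

### C.1 Proof of Theorem 4.1

Write $J\mu_{j-1}=e^{h_j}\nu$, so that $u_j\le e^{\kappa+h_j}$.

**Step 1: The density vanishes ahead of the front.** Fix $x_0$ with $D=\operatorname{dist}(x_0,A)>s$. We show that $\max_{j\le k}h_j(x_0)\to-\infty$.

Let $O=B(x_0,D)$ and $O'=\overline B(x_0,D+1)$. By (3), we have $h_j\ge h_j(y)-\frac12$ on half of the ball $B(y,\sqrt\tau)$. Since $\int e^{h_j}d\nu=1$, it follows for small $\tau$ that
$$h_j\le M_\tau:=\tfrac d2\log(1/\tau)+C\qquad\text{on }O',\tag{11}$$
with $C$ independent of $j$ and $\tau$.

Choose a nonnegative $\zeta\in C_c^\infty(O)$ with $|\nabla\zeta|\le1$ and $\zeta(x_0)>s$. Put $\xi=\sqrt{\kappa/\tau}$ and $g=-\xi\zeta$. For small $\tau$, the function $g$ is admissible, and $T=\nabla\Phi_g=\mathrm{id}-\sqrt{\kappa\tau}\,\nabla\zeta$ is a diffeomorphism that fixes every point outside $O$. We have $|g\circ T-g|\le\kappa$, while $\det\nabla T$ and $(q\circ T)/q$ tend to $1$ uniformly. Thus
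$$\mathcal Bg\ge e^{g-\kappa-\omega}\nu\qquad\text{for some }0\le\omega=\omega(\tau)\to0.$$

Put $g_j=M_\tau+j(2\kappa+\omega)+g$. We prove by induction that $h_j\le g_j$ on $O$. First note that
$$\mu_{j-1}\le\mathcal Bg_j\qquad\text{on }O.\tag{12}$$
For $j=1$, this holds because $\mu_0(O)=0$. For $j>1$, it follows from $u_{j-1}\le e^{\kappa+g_{j-1}}=e^{g_j-\kappa-\omega}$ on $O$.

Let $E=\{y\in O:h_j(y)>g_j(y)\}$, and take $y\in E$ and $x\in\partial\Phi_{h_j}(y)$. We claim that $x\in O$. Otherwise $x=T(x)$ is a partner of $y$ for the pair $(h_j,g_j)$, and (4) gives $h_j(x)>g_j(x)\ge M_\tau$. By (11), we have $x\notin O'$, so $|x-y|>1$. The point $y'$ at distance $1$ from $y$ on the segment towards $x$ lies in $O'$. By (3),
$$h_j(y')\ge h_j(y)+\frac1{2\tau}>M_\tau-\xi D+\frac1{2\tau}.$$
For small $\tau$, this contradicts (11).

Hence $\partial\Phi_{h_j}(E)\subseteq O$. Every partner of a point of $E$ lies in $T^{-1}(O)=O$, and then in $E$ by (4). Now (5) and (12) give $\int_E(e^{h_j}-e^{g_j})\,d\nu\le0$. The open set $E$ is therefore empty, which completes the induction. Consequently,
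$$\max_{j\le k}h_j(x_0)\le M_\tau+k(2\kappa+\omega)-\xi\zeta(x_0)=\xi\big(s-\zeta(x_0)+o(1)\big)\to-\infty.$$

**Step 2: The thresholds stay high.** Fix $0<\Lambda<1/\nu(A_s)$. Every density entering a rejection step in the first $k$ blocks is at most $\bar u=e^\kappa\max_{j\le k}e^{h_j}$. By Step 1 and dominated convergence,
$$\int\min(\bar u,(1-r)\Lambda)\,d\nu\le(1-r)\Lambda\,\nu(A_s)+o(1)<1-r.$$
By (2), all thresholds exceed $(1-r)\Lambda$ for small $\tau$. From now on, we use Lemma 2.3 with this $\Lambda$.

**Step 3: The front advances.** Fix $x_0\in A$, $\eta>0$ and $0<a<\mu_0(B(x_0,\eta))$. The measure $e^{h_1}\nu$ gives mass at most $a$ to $\{e^{h_1}<a\}$, and $\mathcal Bh_1=\mu_0$. So there is a point $y$ with $e^{h_1(y)}\ge a$ and $x=\nabla\Phi_{h_1}(y)\in B(x_0,\eta)$. By (3), we have $e^{h_1}\ge a/2$ on $B(x,\sqrt\tau)$.

Let $\nu'=\nu(\cdot\mid B(x,\sqrt\tau))$. Since $z_1\ge w_1\ge\min(e^{h_1}/\Lambda,1)$, we have $z_1\nu\ge c_0\tau^{d/2}\nu'$, with $c_0>0$ independent of $\tau$. Also $\mathrm{KL}(\nu',\nu)=O(\log(1/\tau))$.

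Put $\ell=\lceil\tau^{-1/4}\rceil$ and $j=k-\ell-1$. By (1), we have $W_2(J^j\nu',\nu')\to0$. Hence $J^j\nu'$ eventually gives mass at least $\frac12$ to $B(x_0,2\eta)$. By monotonicity, $J^jz_1\ge\tau^d$ at some point of this ball.

Now fix $N\ge2$. Since $j\tau\to0$, Proposition 3.2 applies from the starting point $z_1$. It gives
$$w_{k-\ell}\ge\tfrac12z_{k-\ell}\ge\tfrac12\tau^{dN}$$
on a ball around $x_0$ of radius $(1-\frac1N)^2s-2\eta+o(1)$. As $x_0$ and $\eta$ were arbitrary, every point with $\operatorname{dist}(\cdot,A)<(1-\frac1N)^2s$ eventually satisfies this bound.

Since $e^{-\kappa\ell}\tau^{-dN}\to0$, Lemma 2.3(ii), Fatou's lemma and the limit $N\to\infty$ yield
$$\liminf_{\tau\to0}\int w_k\,d\nu\ge\nu(\operatorname{dist}(\cdot,A)<s)=\nu(A_s).$$
For the last equality, note that the gradient of the distance vanishes almost everywhere on a level set, but has norm one almost everywhere outside $A$.

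**Step 4: Conclusion.** By Step 1, $w_k\to0$ pointwise outside $A_s$. Hence $\int_{A_s}w_k\,d\nu\to\nu(A_s)$, and
$$1-\mathrm{TV}\big(\mu_k,\nu(\cdot\mid A_s)\big)=\int_{A_s}\min\Big(u_k,\frac1{\nu(A_s)}\Big)d\nu\ge\Lambda\int_{A_s}w_k\,d\nu\to\Lambda\,\nu(A_s).$$
Let $\Lambda\uparrow1/\nu(A_s)$. ∎

### C.2 Proof of Theorem 4.2

Use Lemma 2.3 with $\Lambda=1$. The functions $w_0\le z_0$ take values in $[0,1]$ and have integral at least $a$. So for $j\ge1$, the closed sets $\{J^jw_0\ge\delta\}$ and $\{J^jz_0\ge\delta\}$ have measure at least $a-\delta$.

(i) Let $N=\lceil\min(2K,1/(4L\tau))\rceil$, where $1/0=\infty$. Then $N=1$ or $2LN\tau\le1$. For $A=\{J^Nw_0\ge\delta\}$, Proposition 3.1 with $p=2$ gives
$$w_N\ge J^Nw_0\ge\delta^2e^{-s^2/(N\tau)}\ge\delta^2e^{-2\kappa K-4Ls^2}\qquad\text{on }A_s.$$
Since $N\le2K+1$, Lemma 2.3(ii) with $\ell=k-N$ gives $\int w_k\,d\nu\ge(1-\varepsilon)\nu(A_s)$.

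(ii) For $A=\{J^{k_0}z_0\ge\delta\}$, Proposition 3.2 gives $w_{k_0}\ge z_{k_0}/2\ge\delta^N/2$ on $A_s$. Lemma 2.3(ii) with $\ell=k-k_0$ again gives $\int w_k\,d\nu\ge(1-\varepsilon)\nu(A_s)$.

In both cases, $\mathrm{TV}(\mu_k,\nu)\le1-\nu(A_s)+\varepsilon\le\mathcal C_\nu(a-\delta,s)+\varepsilon$. ∎

### C.3 Proof of Corollary 4.3

For the lower bound, apply Theorem 4.1 to $\mu_0=\nu(\cdot\mid A)$, where $A$ is closed and $\nu(A)\ge a$. The support of $\mu_0$ is contained in $A$, so the limiting error is at least $1-\nu(A_s)$.

For the upper bound, Theorem 4.2(ii) with large $N$ and arbitrarily small $\varepsilon$ bounds the upper limit by $\mathcal C_\nu(a-\delta,s-\delta)$, for every small $\delta>0$. It remains to let $\delta\to0$.

Take $\delta_i\to0$ and closed sets $A^i$ with $\nu(A^i)\ge a-\delta_i$. By tightness, all but finitely many meet a fixed ball. Along a subsequence, $\operatorname{dist}(\cdot,A^i)$ therefore converges locally uniformly to a $1$-Lipschitz function $f$. The set $A=\{f=0\}$ contains $\limsup_iA^i$, so $\nu(A)\ge a$. Since $f\le\operatorname{dist}(\cdot,A)$, Fatou's lemma gives
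$$\liminf_i\nu(A^i_{s-\delta_i})\ge\nu(\operatorname{dist}(\cdot,A)<s)=\nu(A_s)\ge1-\mathcal C_\nu(a,s).$$
Choosing the sets $A^i$ nearly extremal shows that $\mathcal C_\nu(a-\delta,s-\delta)\downarrow\mathcal C_\nu(a,s)$. ∎

## D Proofs from Section 5

All integrals without a stated measure are taken with respect to $\nu$.

### D.1 Proof of Theorem 5.1

Let $\Psi(w)=(3w-w^2)/2$. For a probability measure $\mu$ with density $u$, put $w=\min(u,1)$ and $m(\mu)=\int\Psi(w)$. Then $m$ is $\frac32$-Lipschitz in total variation, and
$$\int w\le m\le\tfrac32\int w,\qquad\mathrm{TV}(\mu,\nu)\le2(1-m).\tag{13}$$
We bound the gain $\Delta=m(R^nJ\mu)-m(\mu)$ of one exact block, assuming $0<m(\mu)<1$. The JKO step will supply a gradient term and the rejection step a double-well term. We combine them as in Modica and Mortola (1977).

**Step 1: The two gains.** Let $v_0=Jw=e^h$ and
$$v_t(x)=\exp\inf_y\Big\{h(y)+\frac{|x-y|^2}{2t}\Big\},\qquad0<t\le\tau.$$
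These functions decrease in $t$. For $t<\tau$, the minimization problem is strongly convex. Hence $v_t(x)$ is $C^1$ in $(t,x)\in(0,\tau)\times\mathbb R^d$, and the Hopf–Lax equation reads $\partial_t(v_t^2)=-|\nabla v_t|^2$.

By (3), we have $v_\tau\circ\nabla\Phi_h\ge v_0$. Since $\mathcal Bh=w\nu$, this gives $\int wv_\tau\ge\int v_0^2$. Using $2wv_\tau\le w^2+v_\tau^2$, we obtain
$$D:=\int(w^2-v_0^2)\ge\int(v_0^2-v_\tau^2)\ge\int_0^\tau\!\!\int|\nabla v_t|^2\,d\nu\,dt.$$
Thus some $v=v_t$ with $0<t<\tau$ satisfies $\int|\nabla v|^2\le D/\tau$ and $\int(v_0^2-v^2)\le D$.

Put $W=\int v_0(1-v_0)$. Lemma 2.3(i), inequality (6) and $\Psi'\ge\frac12$ give $2\Delta\ge D+rW\ge0$. Consequently,
$$\int|\nabla v|^2\le\frac{2\Delta}\tau,\qquad\int(v_0-v)+\int v(1-v)\le W+D\le\frac{2\Delta}r.\tag{14}$$

**Step 2: Isoperimetry.** For $\sigma\in[\frac14,\frac34]$, we have $|\mathbf 1_{\{v>\sigma\}}-v|\le4v(1-v)$. By (14) and $\int v_0=\int w$,
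$$\Big|\nu(v>\sigma)-\int w\Big|\le\frac{8\Delta}r.$$
Put $t=\frac13\min(m,1-m)$. By (13), we have $\int w\in[2t,1-2t]$. So either $\Delta\ge rt/8$, or all these level sets have measure in $[t,1-t]$.

In the second case, let $E=\{\frac14<v<\frac34\}$, so that $\nu(E)\le\frac{16}3\int v(1-v)$. The coarea formula, the Cauchy–Schwarz inequality and (14) give
$$\tfrac12I(t)\le\int_E|\nabla v|\le\frac{8\Delta}{\sqrt{3r\tau}}.$$
In both cases, $\Delta\ge\Theta(t)/10$.

**Step 3: Iteration.** Let $m_k=m(\hat\mu_k)$, so that $m_0\ge\varepsilon$. The error in a block lowers $m$ by at most $\frac32\eta\le\Theta(\varepsilon/12)/20$. Therefore, whenever $m_k\in[\varepsilon/4,1-\varepsilon/4]$,
$$m_{k+1}\ge m_k+\tfrac1{20}\Theta\big(\tfrac13\min(m_k,1-m_k)\big).$$
If $m_k>1-\varepsilon/4$, then $m_{k+1}\ge m_k-\frac32\eta\ge1-\varepsilon/2$. So once the sequence exceeds $1-\varepsilon/4$, it never falls below $1-\varepsilon/2$. By (13), the total variation error is at most $\varepsilon$ from then on.

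It remains to count the steps before that time. For $i\ge1$ with $2^{-i}\ge\varepsilon/4$, put $t_i=2^{-i}/6$. The condition $\min(m,1-m)\in(3t_i,6t_i]$ defines two intervals of length $3t_i$. The sequence spends at most
$$1+\frac{60t_i}{\Theta(t_i)}\le\frac{61t_i}{\Theta(t_i)}\le122\int_{t_i/2}^{t_i}\frac{dt}{\Theta(t)}$$
steps in each of them. The intervals $(t_i/2,t_i]$ are disjoint and lie in $[\varepsilon/48,1/12]$. Summing proves the claim. ∎

### D.2 Proof of Proposition 5.2

Write $\nu_A=\nu(\cdot\mid A)$ and $J\nu_A=e^h\nu$. By monotonicity, $e^h\le1/\nu(A)$. For almost every $y$, the point $x=\nabla\Phi_h(y)$ lies in $A$. Then (3) with $y'=x$ gives
$$e^{h(y)}\le\frac{e^{-\operatorname{dist}(y,A)^2/(2\tau)}}{\nu(A)}.$$
Therefore
$$\mathrm{TV}(J\nu_A,\nu_A)=J\nu_A(A^c)\le\frac1{\nu(A)}\int_0^\infty Ps\cdot\frac s\tau e^{-s^2/(2\tau)}\,ds=\frac{P\sqrt{\pi\tau/2}}{\nu(A)}.$$
If two probability densities $u,\tilde u$ have thresholds $\theta\le\tilde\theta$, then $Ru-R\tilde u\le(1+r)(u-\tilde u)_+$. So $R$ is $(1+r)$-Lipschitz in total variation. Since $R\nu_A=\nu_A$, we conclude that
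$$\mathrm{TV}(R^nJ\nu_A,\nu_A)\le e^\kappa\,\mathrm{TV}(J\nu_A,\nu_A)\le\eta.\qquad∎$$
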